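# Sequential Empirical Process of Independence: a Proof Without Truncation

Claude

*Autonomous unpublished manuscript*

*The uniform central limit theorem of Abdushukurov and Kakadjanova for the sequential empirical process of independence is given a short proof under their assumptions: i.i.d. observations and finite $\mathcal L_2$ bracketing integrals, with brackets in the usual pointwise sense. The required bracketing estimate is proved in full by chaining along monotone brackets, without truncation and without the inequalities of Bernstein and Ottaviani.*

*Keywords: sequential empirical processes, bracketing entropy, monotone chaining, Kiefer–Müller field.*

## 1. Introduction and preliminaries

Let $\xi_k=(X_k,\delta_k)$, $k\geqslant1$, be independent pairs with common law $\mu$. Here $X_k$ takes values in a measurable space $(\mathfrak X,\mathcal B)$, and $\delta_k$ is the indicator of an event $A_k$ of probability $p\in(0,1)$. Write $\mathbb Q_j(B)=P(X_1\in B,\ \delta_1=j)$ for $j=0,1$, and $\mathbb Q=\mathbb Q_0+\mathbb Q_1$. Integrals are denoted by $\mathbb Qf$, $\mu g$, and so on. The hypothesis $\mathcal H$ states that $X_k$ and $A_k$ are independent. Departures from it are measured by the covariance
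$$\Lambda f=\mathbb Q_1f-p\,\mathbb Qf,$$
whose sample version is
$$\Lambda_nf=\frac1n\sum_{k=1}^n\delta_kf(X_k)-\frac{p_n}{n}\sum_{k=1}^nf(X_k),\qquad p_n=\frac1n\sum_{k=1}^n\delta_k .$$
For a nonempty class $\mathcal F$ of measurable real functions, put $T=[0,1]$ and $\mathcal D=T\times\mathcal F$. The sequential empirical process of independence is
$$\Delta_n(s;f)=\frac{[ns]\,(\Lambda_{[ns]}-\Lambda)f}{\sqrt{np_n(1-p_n)}},\qquad (s;f)\in\mathcal D. \tag{1}$$
It is set to zero if $[ns]=0$ or $p_n\in\{0,1\}$.

Abdushukurov and Kakadjanova studied the case $s=1$ in [1]. The main theorem of their paper [2], Theorem 3.2, states that (1) converges weakly in $l^\infty(\mathcal D)$ to a Gaussian field if $\mathcal F$ has finite bracketing integrals in $\mathcal L_2(\mathbb Q_0)$ and $\mathcal L_2(\mathbb Q_1)$. Under $\mathcal H$ the limit is the Kiefer–Müller field.

The difficulty is asymptotic tightness, which [2] takes from the theory of Donsker classes. Two results lie behind that step.

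The first is Ossiander's bracketing theorem [5]. Its standard proofs ([3, Theorem 2.5.6], [4, Lemma 19.34], [6]) use the adaptive truncation of Bass and Ossiander. Each chain is stopped, separately at each sample point, when a bracket becomes wider than a threshold depending on $n$ and on the level. Bernstein's inequality controls the retained links, and the discarded parts need further estimates.

The second is the passage to the sequential process through Ottaviani's inequality [3, Theorem 2.12.1]. The same two steps are followed in the recent work [7] on dependent data.

The proof below replaces both results by one observation. Approach a function from below by increasing lower brackets, and from above by decreasing upper brackets. Every link of these two chains has constant sign. The only tail needed for a link is then the one that is sub-Gaussian under a second moment alone, so ordinary chaining suffices. Doob's inequality supplies uniformity in $s$ within the same estimate.

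The one-sided tail bound is known; see Maurer [8]. Chaining goes back to Kolmogorov and Dudley, and the nesting of brackets, the entropy summation and the division of time into blocks are standard [3]. The linearization of (1) is that of [2], written in product form. The contribution here is the use of two one-sided chains in place of truncation, which I have not seen elsewhere.

Besides the finite-dimensional central limit theorem (CLT), the scalar strong law of large numbers (SLLN) and Doob's submartingale inequality, we use only general facts about weak convergence. These are the continuous mapping theorem, Slutsky's lemma, and the following criterion, in which $P^*$ is outer probability.

**Criterion** ([4, Theorem 18.14]). *Processes $W_n$ with bounded paths on a set $U$ converge weakly in $l^\infty(U)$ to a tight limit if their finite-dimensional distributions converge and, for all $\varepsilon,\eta>0$, there is a finite partition $\{U_i\}$ of $U$ such that*
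$$\limsup_{n\to\infty}P^*\Big(\max_i\sup_{v,w\in U_i}|W_n(v)-W_n(w)|\geqslant\varepsilon\Big)\leqslant\eta. \tag{2}$$

## 2. Sequential uniform approximation by brackets

In this section and in Theorem 3.1, the $\xi_k$ may be i.i.d. elements of any measurable space, with law $\mu$. Let $\|\cdot\|_2$ be the norm of $\mathcal L_2(\mu)$. For $g\in\mathcal L_2(\mu)$ put
$$S_mg=\sum_{k=1}^m\big(g(\xi_k)-\mu g\big),\qquad \mathbb Z_n(s;g)=\frac{S_{[ns]}g}{\sqrt n},\qquad M_n(g)=\sup_{s\in T}\mathbb Z_n(s;g).$$
Note that $M_n$ involves no absolute value.

**Lemma 2.1.** *Let $\sigma,x>0$ and $\|g\|_2\leqslant\sigma$, and put $\pi_n=P\big(M_n(g)>\sigma\sqrt{2x}\big)$.*

*(a) If $g\leqslant0$, then $\pi_n\leqslant e^{-x}$ for every $n$.*

*(b) Whatever the sign of $g$, we have $\limsup_n\pi_n\leqslant e^{-x}$.*

*Proof.* By scaling, take $\sigma=1$. Put $a=\sqrt{2x}$ and $\varphi(y)=\max\{0,\,1+a(y-a)\}$. The function $\varphi$ is convex, is at least $1$ on $[a,\infty)$, and satisfies $0\leqslant\varphi(y)\leqslant e^{ay-a^2}$. Doob's inequality for the submartingale $\varphi(S_mg/\sqrt n)$, $0\leqslant m\leqslant n$, gives
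$$\pi_n\leqslant E\varphi\big(\mathbb Z_n(1;g)\big). \tag{3}$$

(a) Since $e^y\leqslant1+y+y^2/2$ for $y\leqslant0$, we have $\mu e^{\lambda g}\leqslant\exp(\lambda\mu g+\lambda^2/2)$ for $\lambda>0$. Taking $\lambda=a/\sqrt n$ and using independence, we get $Ee^{a\mathbb Z_n(1;g)}\leqslant e^{a^2/2}$. Hence the right side of (3) is at most $e^{-a^2/2}=e^{-x}$.

(b) By the CLT, $\mathbb Z_n(1;g)$ converges in law to a centred normal variable $Y$ of variance at most $1$. The variables $\varphi(\mathbb Z_n(1;g))$ have bounded second moments, so they are uniformly integrable. Thus the right side of (3) tends to $E\varphi(Y)\leqslant Ee^{aY-a^2}\leqslant e^{-x}$. □

For a finite measure $\nu$, an $\varepsilon$-bracket in $\mathcal L_2(\nu)$ is a set $[l,u]=\{g:l\leqslant g\leqslant u\}$, where $l,u\in\mathcal L_2(\nu)$ and $\nu(u-l)^2\leqslant\varepsilon^2$. The inequalities are pointwise, as in [3, 4]; null sets are discussed in Remark 3.1. Let $N_{[\,]}(\varepsilon,\mathcal G,\nu)$ be the least number of $\varepsilon$-brackets covering a nonempty class $\mathcal G$, and let
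$$J_{[\,]}(\mathcal G,\nu)=\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\mathcal G,\nu)}\,d\varepsilon .$$
If this integral is finite, then all the bracketing numbers are finite. In particular, $\mathcal G$ has an envelope in $\mathcal L_2(\nu)$.

**Theorem 2.1.** *Let $\mathcal G\subset\mathcal L_2(\mu)$ and $J_{[\,]}(\mathcal G,\mu)<\infty$. There are numbers $\eta_q\to0$ and maps $l_q:\mathcal G\to\mathcal L_2(\mu)$, each with finite range, such that for every $q\geqslant1$*
$$\limsup_{n\to\infty}P^*\Big(\sup_{s\in T,\ g\in\mathcal G}\big|\mathbb Z_n(s;g)-\mathbb Z_n(s;l_q(g))\big|>\eta_q\Big)\leqslant3e^{-q}. \tag{4}$$

*Proof.* For each $k\geqslant1$, cover $\mathcal G$ by $N_k=N_{[\,]}(2^{-k},\mathcal G,\mu)$ brackets of size $2^{-k}$, and assign to each $g$ one that contains it. Let $[l_k,u_k]=[l_k(g),u_k(g)]$ be the intersection of the first $k$ brackets assigned to $g$. Then
$$l_1\leqslant l_2\leqslant\dots\leqslant g\leqslant\dots\leqslant u_2\leqslant u_1,\qquad\|u_k-l_k\|_2\leqslant2^{-k}.$$
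As $g$ varies, the list $(l_j,u_j)_{j\leqslant k}$ takes at most $N_1\cdots N_k$ values. Put
$$x_k=k+\log(N_1\cdots N_k),\qquad a_k=2^{1-k}\sqrt{2x_k},\qquad\eta_q=\sum_{k\geqslant q}a_k .$$
We have $\eta_q\to0$, because subadditivity of the square root gives
$$\sum_k2^{-k}\sqrt{\log(N_1\cdots N_k)}\leqslant2\sum_j2^{-j}\sqrt{\log N_j}\leqslant4J_{[\,]}(\mathcal G,\mu).$$

The links $l_{k-1}-l_k$ and $u_k-u_{k-1}$ are **nonpositive** and have norm at most $2^{1-k}$. At level $k$ there are at most $2e^{x_k-k}$ of them. Fix $n$. By Lemma 2.1(a), outside an event of probability at most $\sum_{k>q}2e^{-k}\leqslant2e^{-q}$,
$$M_n(l_{k-1}-l_k)\leqslant a_k,\qquad M_n(u_k-u_{k-1})\leqslant a_k\qquad\text{for all }k>q,\ g\in\mathcal G. \tag{5}$$

For $K>q$ write
$$l_q-g=\sum_{k=q+1}^K(l_{k-1}-l_k)+(l_K-g),\qquad g-u_q=\sum_{k=q+1}^K(u_k-u_{k-1})+(g-u_K).$$
Any $h\leqslant0$ satisfies the deterministic bound $M_n(h)\leqslant\sqrt n\,\mu|h|$. Hence each of the two remainders has $M_n\leqslant\sqrt n\,2^{-K}$. Apply $\mathbb Z_n(s;\cdot)$ to both identities and let $K\to\infty$. On the event (5) this yields
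$$\mathbb Z_n(s;l_q)-\eta_{q+1}\leqslant\mathbb Z_n(s;g)\leqslant\mathbb Z_n(s;u_q)+\eta_{q+1}\qquad\text{for all }s\in T,\ g\in\mathcal G. \tag{6}$$

Finally, the widths $u_q-l_q$ form a fixed set of at most $e^{x_q-q}$ functions of norm at most $2^{-q}$. By Lemma 2.1(b), the probability that $M_n(u_q-l_q)>a_q$ for one of them has upper limit at most $e^{-q}$. Since $a_q+\eta_{q+1}=\eta_q$, this and (6) give (4). □

## 3. Sequential uniform central limit theorem

Theorem 2.1 reduces the field $\mathbb Z_n$ to finitely many scalar random walks. The sequential form of Ossiander's theorem follows directly.

**Theorem 3.1.** *Let $\mathcal G\subset\mathcal L_2(\mu)$ and $J_{[\,]}(\mathcal G,\mu)<\infty$. Then $\mathbb Z_n\Rightarrow\mathbb Z$ in $l^\infty(T\times\mathcal G)$, where $\mathbb Z$ is a tight centred Gaussian field with*
$$\operatorname{cov}\big(\mathbb Z(s;g),\mathbb Z(t;h)\big)=\min(s,t)\,\big(\mu(gh)-\mu g\,\mu h\big). \tag{7}$$

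*Proof.* The paths of $\mathbb Z_n$ are bounded because $\mathcal G$ has an integrable envelope. The multivariate CLT, applied to the independent increments in $s$, gives Gaussian finite-dimensional limits with covariance (7). It remains to check (2).

Fix $q$. Suppose that $l_q$ takes $R$ values, all of norm at most $\sigma$, where $\sigma>0$. Divide $T$ into $r\geqslant2$ intervals $I_i$ of length $1/r$. For $n\geqslant r$, each interval spans at most $b=[n/r]+1\leqslant2n/r$ summands. The oscillation of $\mathbb Z_n(\cdot\,;h)$ on $I_i$ is therefore stochastically dominated by
$$\sqrt{2/r}\,\big(M_b(h)+M_b(-h)\big).$$
Apply Lemma 2.1(b) with $x=2\log r$ to both signs of each of the $R$ values $h$ of $l_q$. Outside events whose probabilities have upper limit at most $2Rr\cdot r^{-2}$, all these oscillations are at most $4\sigma\sqrt{2(\log r)/r}$.

Now partition $T\times\mathcal G$ into the cells $I_i\times\{g:l_q(g)=h\}$. By (4), the outer probability that $\mathbb Z_n$ oscillates on some cell by more than
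$$2\eta_q+4\sigma\sqrt{2(\log r)/r}$$
has upper limit at most $3e^{-q}+2R/r$. Choosing first $q$ and then $r$ large proves (2). □

We return to the pairs $\xi_k=(X_k,\delta_k)$ and put
$$\psi_f(x,d)=(d-p)\big(f(x)-\mathbb Qf\big),\qquad\text{so that}\quad\mu\psi_f=\Lambda f .$$
The next statement is the main theorem of [2].

**Theorem 3.2.** *Suppose that*
$$\mathcal F\subset\mathcal L_2(\mathbb Q_j)\quad\text{and}\quad J_{[\,]}(\mathcal F,\mathbb Q_j)<\infty,\qquad j=0,1. \tag{8}$$
*Then, whether or not $\mathcal H$ holds, $\Delta_n\Rightarrow\Delta$ in $l^\infty(\mathcal D)$, where $\Delta$ is a tight centred Gaussian field with*
$$\operatorname{cov}\big(\Delta(s;f),\Delta(t;g)\big)=\min(s,t)\,\frac{\mu(\psi_f\psi_g)-\Lambda f\,\Lambda g}{p(1-p)}. \tag{9}$$
*Under $\mathcal H$, the limit is the Kiefer–Müller field with covariance $\min(s,t)\,\big(\mathbb Q(fg)-\mathbb Qf\,\mathbb Qg\big)$.*

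*Proof.* Put $f^{(j)}(x,d)=f(x)I(d=j)$ and $\delta(x,d)=d$, and identify $f$ with $f^{(0)}+f^{(1)}$. Consider the class
$$\mathcal G=\{f^{(j)}:f\in\mathcal F,\ j=0,1\}\cup\{\delta\}.$$
An $\varepsilon$-bracket $[l,u]$ in $\mathcal L_2(\mathbb Q_j)$ gives an $\varepsilon$-bracket $[l^{(j)},u^{(j)}]$ in $\mathcal L_2(\mu)$. Therefore
$$N_{[\,]}(\varepsilon,\mathcal G,\mu)\leqslant N_{[\,]}(\varepsilon,\mathcal F,\mathbb Q_0)+N_{[\,]}(\varepsilon,\mathcal F,\mathbb Q_1)+1,$$
and Theorem 3.1 applies to $\mathcal G$. The integrable envelope also gives $C=\sup_{f\in\mathcal F}|\mathbb Qf|<\infty$.

The sample covariance $\Lambda_mf$ does not change when $p$ is subtracted from each $\delta_k$ and $\mathbb Qf$ from each $f(X_k)$. Hence
$$m(\Lambda_m-\Lambda)f=S_m\psi_f-(p_m-p)\,S_mf. \tag{10}$$

For the first term, note that $\psi_f=(1-p)f^{(1)}-pf^{(0)}-(\mathbb Qf)\,\delta+p\,\mathbb Qf$. Thus $\mathbb Z_n(s;\psi_f)=(L\mathbb Z_n)(s;f)$, where
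$$(Lz)(s;f)=(1-p)\,z(s;f^{(1)})-p\,z(s;f^{(0)})-(\mathbb Qf)\,z(s;\delta).$$
The linear map $L:l^\infty(T\times\mathcal G)\to l^\infty(\mathcal D)$ has norm at most $1+C$. So $L\mathbb Z_n\Rightarrow L\mathbb Z$, and this limit is tight, centred and Gaussian.

For the second term, put $V_n=\sup_{\mathcal D}|\mathbb Z_n|$. Since $V_n\leqslant2\sup_{T\times\mathcal G}|\mathbb Z_n|$, Theorem 3.1 shows that $V_n$ is bounded in outer probability. Splitting the range of $m$ at $r=[\sqrt n]$, we obtain
$$\frac1{\sqrt n}\max_{1\leqslant m\leqslant n}\,\sup_{f\in\mathcal F}\big|(p_m-p)S_mf\big|\leqslant\sqrt{r/n}\;V_r+V_n\sup_{m>r}|p_m-p| .$$
The right side tends to zero in outer probability, because $r/n\to0$ and $p_m\to p$ almost surely.

By (1), (10) and Slutsky's lemma, $\Delta_n\Rightarrow\Delta=L\mathbb Z/\sqrt{p(1-p)}$. Formula (9) follows from (7) by bilinearity. Under $\mathcal H$ we have $\Lambda=0$, and independence gives
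$$\mu(\psi_f\psi_g)=E(\delta_1-p)^2\cdot\mathbb Q\big((f-\mathbb Qf)(g-\mathbb Qg)\big)=p(1-p)\big(\mathbb Q(fg)-\mathbb Qf\,\mathbb Qg\big).$$
This proves the last assertion. □

**Remark 3.1.** The paper [2] takes its bracketing numbers from [3, 4], but words the bracket inequalities as holding almost surely. The proof above allows an exceptional $\mathbb Q_j$-null set for each bracket in $\mathcal L_2(\mathbb Q_j)$. Only countably many brackets are used, so it suffices to delete one $\mu$-null set from $\mathfrak X\times\{0,1\}$. For countable $\mathcal F$, the exceptional sets may also depend on $f$.

For uncountable $\mathcal F$, allowing such dependence would make the statement false. Let $X_k$ be uniform on $[0,1]$ and independent of $\delta_k$, and let $\mathcal F$ consist of the indicators of finite sets. Each of them lies in the bracket $[0,0]$ almost surely. Yet the indicator $f$ of $\{X_k:k\leqslant n,\ \delta_k=1\}$ gives $\Delta_n(1;f)=\sqrt{np_n(1-p_n)}\to\infty$ almost surely.

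**Remark 3.2.** The joint convergence in [2, Theorem 3.1] also follows under (8). Apply Theorem 3.1 to the class $\mathcal G$ above, followed by the continuous linear map
$$z\mapsto\big(z(s;f^{(0)})+z(s;f^{(1)}),\ z(t;g^{(1)})\big).$$

## References

[1] A.A. Abdushukurov, L.R. Kakadjanova, A class of special empirical processes of independence, *J. Sib. Fed. Univ. Math. Phys.*, **8**(2015), no. 2, 125–133.

[2] A.A. Abdushukurov, L.R. Kakadjanova, Sequential empirical process of independence, *J. Sib. Fed. Univ. Math. Phys.*, **11**(2018), no. 5, 634–643.

[3] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[4] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[5] M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.*, **15**(1987), no. 3, 897–919.

[6] D. Pollard, Maximal inequalities via bracketing with adaptive truncation, *Ann. Inst. H. Poincaré Probab. Statist.*, **38**(2002), no. 6, 1039–1052.

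[7] J. Dedecker, M. Kroll, F. Merlevède, M. Wendler, The empirical process of strongly mixing data, arXiv:2612.26461, 2026.

[8] A. Maurer, A bound on the deviation probability for sums of non-negative random variables, *J. Inequal. Pure Appl. Math.*, **4**(2003), no. 1, Article 15.
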